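# An elementary proof of the oracle inequality for adaptive warped kernel estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the oracle inequality for Chagny's warped kernel estimator with a Goldenshluger-Lepski bandwidth. Talagrand's inequality is replaced by a few lines of computation on the square root of a real martingale. One argument covers additive and multiplicative regression, current-status data and right-censored data, under the original assumptions and for every penalty constant $\kappa>1$. The original statement needs a correction: its proof uses a symmetry which fails at the boundary of the estimation interval, and we show by counterexamples that the inequality is false as printed. We prove it with an explicit boundary term, which vanishes for the original estimator whenever that symmetry holds.

**Keywords:** Bandwidth selection. Boundary effect. Martingale. Oracle inequality. Warped kernel.

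**AMS Subject Classification:** 62G05; 62G08; 60E15.

## 1. Introduction

Let $(X_i,Y_i)_{i=1,\dots,n}$ be an *i.i.d.* sample, from which a function $s$ is to be recovered. The warped kernel method smooths the transformed data $(\Phi(X_i),\theta(Y_i))$ with a kernel $K$ and a bandwidth $h$. Chagny (2015) selects $h$ by the method of Goldenshluger and Lepski (2011). Her main result (Theorem 3 of the preprint version, to which we refer throughout) states that the selected estimator satisfies

$$\mathbb E\|\hat s-s\|_\phi^2\le c_1\min_{h\in\mathcal H_n}\left\{\|s-s_h\|_\phi^2+\frac{\mathbb E[\theta^2(Y)]\,\|K\|_{L^2(\mathbb R)}^2}{nh}\right\}+\frac{c_2}{n},\tag{1}$$

where $c_1$ depends only on $\|K\|_{L^1(\mathbb R)}$. The notation is recalled below.

The difficulty is to control the stochastic errors for all bandwidths at once. Every proof of such a result that we know imports a deep concentration theorem for this step. Chagny writes the error as the supremum of an empirical process, splits the process according to the model, and applies Talagrand's inequality in the form of Klein and Rio (2005). Lacour and Massart (2016) and Comte and Marie (2021) use the same tool for related rules. Goldenshluger and Lepski (2011) rely on their uniform bounds for empirical processes, and Lacour et al. (2017) on exponential inequalities for $U$-statistics.

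Our first aim is to remove this machinery. For a sum $S$ of independent centered vectors in a Hilbert space, the martingale $M_k=\mathbb E[1+\|S\|^2\mid\mathcal F_k]$ is explicit, and concavity gives

$$\sqrt{M_k}-\sqrt{M_{k-1}}\le\frac{M_k-M_{k-1}}{2\sqrt{M_{k-1}}}.$$

The right-hand side is centered, and its main part is a one-dimensional projection of the $k$-th vector. The bound $e^z\le1+z+z^2$ then gives all the concentration we need. Beyond this, the proof uses only the inequalities of Young and Cauchy-Schwarz, and one truncation common to all the models.

The resulting deviation bound is of a known type, and our contribution to it is the short proof. Reducing a vector martingale to low dimension is an idea of Kallenberg and Sztencel (1991). The closest arguments to ours are the pathwise scalar reductions of Rakhlin and Sridharan (2017) and Cutkosky and Mehta (2021). The classical bound of Pinelis (1994) does not suffice here, because its exponent involves the total variance rather than the variance in one direction. Janz (2026) obtains a martingale inequality with the directional variance, by mixing log-determinant supermartingales. Our comparison of bandwidths follows Goldenshluger and Lepski (2011), and truncation of the responses is already used by Chagny.

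Our second aim is to correct the statement. Sections 6.4 and 6.5 of Chagny's paper use the symmetry $\hat g_{h,h'}=\hat g_{h',h}$ of the auxiliary estimators. Goldenshluger and Lepski (2011, Section 2.6) stress the need for such a property; see also Goldenshluger and Lepski (2013). Here it can fail, because the estimators are cut off outside an interval. **In fact (1) is false in the stated generality** (Proposition 4). We therefore prove it with a boundary term (Theorem 3). We recover (1) itself under the symmetry which the original proof uses (Corollary 1), and the original rates for the rule which the original simulations implement (Corollary 2).

Section 2 describes the models and Section 3 states the results. Section 4 discusses the boundary term, and Section 5 contains the proofs. The proof of the oracle inequality is complete at the end of Section 5.5.

## 2. Estimation method

### 2.1. Models and assumptions

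The variable $X$ has a density on an open interval $\mathcal X$. The known warping function $\Phi$ is absolutely continuous and strictly increasing on $\mathcal X$, with derivative $\phi$ and range $I=\Phi(\mathcal X)$. We write $F$ and $f$ for distribution functions and densities. The four models are the following.

| Example | Observation | Target $s$ | $\theta(y)$ | $\Phi(x)$ |
|---|---|---|---|---|
| 1 | $Y=s(X)+\varepsilon$ | $s$ | $y$ | $F_X(x)$ |
| 2 | $Y=\sigma(X)\varepsilon$ | $\sigma^2$ | $y^2$ | $F_X(x)$ |
| 3 | $Y=\mathbf 1_{Z\le X}$ | $F_Z$ | $y$ | $F_X(x)$ |
| 4 | $X=Z\wedge C,\ Y=\mathbf 1_{Z\le C}$ | $f_Z/(1-F_Z)$ | $y$ | $\int_0^x(1-F_X)$ |

The noise $\varepsilon$ is centered, square integrable and independent of $X$, with variance 1 in Example 2. The nonnegative times $Z,X$ of Example 3 are independent, and so are $Z,C$ in Example 4, where $F_X<1$ is assumed.

Set $U=\Phi(X)$ and $W=\theta(Y)$. We leave aside the trivial case $W=0$ a.s. Let $g=s\circ\Phi^{-1}$ on $I$, and $g=0$ elsewhere. Let $\mathcal H_n$ be a finite set of bandwidths. We keep the original assumptions and their labels.

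- **(H1)** $s$ is bounded.
- **(H2)** $\sum_{h\in\mathcal H_n}h^{-1}\le k_0n^{\alpha_0}$ for some constants $k_0,\alpha_0>0$.
- **(H3)** For each $\kappa_0>0$, $\sum_{h\in\mathcal H_n}e^{-\kappa_0/h}\le C_0(\kappa_0)$, uniformly in $n$.
- **(H5)** $\mathbb E|W-\mathbb E[W|X]|^{2+p}<\infty$ for some $p>2\alpha_0$. This is automatic in Examples 3-4.

We denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ the norm and scalar product of $L^2(\mathbb R)$, and by $\|\cdot\|_J$ the norm of $L^2(J)$. The loss is $\|t\|_\phi^2=\int_{\mathcal X}t^2\phi$, so that $\|t\circ\Phi\|_\phi=\|t\|_I$. The models enter the proof only through the next statement.

**Proposition 1.** *Under* (H1) *and* (H5), *we have $\mathbb E|W|^{2+p}<\infty$ and $g\in L^2(\mathbb R)$. Moreover, there is a constant $b>0$ such that, for all $\psi\in L^2(\mathbb R)$,*

$$\mathbb E[W\psi(U)]=\langle g,\psi\rangle,\qquad\mathbb E[W^2\psi^2(U)]\le b\|\psi\|^2.\tag{2}$$

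### 2.2. Estimators with a fixed bandwidth

Let $K\in L^1(\mathbb R)\cap L^2(\mathbb R)$ have integral 1. Put $L=\|K\|_{L^1(\mathbb R)}\ge1$ and $K_h=K(\cdot/h)/h$. On the whole real line, define

$$\hat g_h=\frac1n\sum_{i=1}^nW_iK_h(\cdot-U_i),\qquad g_h=K_h\star g,\qquad\nu_h=\hat g_h-g_h.$$

Set $\hat s_h=\hat g_h\circ\Phi$ and $s_h=g_h\circ\Phi$. Let $\mu$ be $\mathbb E[W^2]$, or any upper bound for it, and put

$$v_h=\frac{\mu\|K\|^2}{nh}.$$

For a Borel set $D$, the contribution to $\nu_h$ of the responses lying in $D$ is

$$\nu_h^D=\frac1n\sum_{i=1}^n\Big\{W_i\mathbf 1_{W_i\in D}K_h(\cdot-U_i)-\mathbb E\big[W\mathbf 1_{W\in D}K_h(\cdot-U)\big]\Big\}.$$

**Proposition 2.** *Under* (H1) *and* (H5), *$\mathbb E\hat g_h=g_h$, and for all $t\in L^2(\mathbb R)$,*

$$\mathbb E\|\nu_h^D\|^2\le\frac{\mathbb E[W^2\mathbf 1_{W\in D}]\,\|K\|^2}{nh}\le v_h,\qquad\mathbb E\langle t,\nu_h^D\rangle^2\le\frac{bL^2}{n}\|t\|^2.\tag{3}$$

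*In particular, $\mathbb E\|\hat g_h-g\|_J^2\le\|g_h-g\|_J^2+v_h$ for every interval $J$.*

## 3. Adaptive estimation

### 3.1. Selection of the bandwidth

Fix $J=I$ or $J=\mathbb R$, and define

$$T_ht=K_h\star(t\mathbf 1_J),\qquad\hat g_{h,h'}=T_{h'}\hat g_h.$$

Both choices occur in Chagny's paper. The estimator is defined there with $J=I$ (Section 3.1), and computed with $J=\mathbb R$ (Section 5.1). We treat the two together. In each case, using Young's inequality,

$$T_hg=g_h,\qquad\|T_ht\|\le L\|t\|_J.\tag{4}$$

For a numerical constant $\kappa>0$, let

$$V(h)=\kappa(1+L^2)v_h,\qquad A(h)=\max_{h'\in\mathcal H_n}\big(\|\hat g_{h,h'}-\hat g_{h'}\|_I^2-V(h')\big)_+.$$

The adaptive estimator is $\hat s=\hat s_{\hat h}$, where $\hat h$ minimizes $A+V$ over $\mathcal H_n$.

### 3.2. Results

Define the boundary term

$$B(h)=\begin{cases}\displaystyle\max_{h'\in\mathcal H_n}\|T_{h'}g_h-T_hg_{h'}\|_I^2&\text{if }J=I,\\[2mm]\|g_h\|_{\mathbb R\setminus I}^2&\text{if }J=\mathbb R.\end{cases}$$

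**Theorem 3.** *Assume* (H1)-(H3) *and* (H5), *and let $\kappa>1$. In each of Examples 1-4, for all $n\ge1$,*

$$\mathbb E\|\hat s-s\|_\phi^2\le78\,\kappa L^4\min_{h\in\mathcal H_n}\left\{\|s-s_h\|_\phi^2+B(h)+\frac{\mu\|K\|^2}{nh}\right\}+\frac{c_2}{n}.\tag{5}$$

*The constant $c_2$ depends only on $\kappa$, $L$, $\|K\|$, $b$, $\mu$, $p$, $\mathbb E|W|^{2+p}$ and the constants in* (H2)-(H3).

In Examples 3-4 one may take $\mu=1$, and then $c_2$ depends on the distribution only through $\|s\|_\infty$.

**Corollary 1.** *In Theorem 3, take $J=I$ and $\mu=\mathbb E[W^2]$. Suppose that the symmetry $\hat g_{h,h'}=\hat g_{h',h}$ holds on $I$ for all $h,h'\in\mathcal H_n$, at least in expectation. Then (1) holds with $c_1=78\kappa L^4$. This applies, for instance, if $K$ vanishes on $(-\infty,0)$ or on $(0,\infty)$, or if every $g_h$ vanishes outside $I$.*

For $J=\mathbb R$, we have $\|s-s_h\|_\phi^2+B(h)=\|g-g_h\|^2$. The correction thus amounts to integrating the squared bias over the whole line. It costs nothing under the smoothness assumptions of Chagny's Corollary 1, which already concern the extension of $g$ by zero.

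**Corollary 2.** *In Theorem 3, take $J=\mathbb R$. Let $\beta>0$, and let $l$ be the largest integer less than $\beta$. Assume that:*

- *$g$ is in a Nikol'skii class, that is, $\|g^{(l)}(\cdot+x)-g^{(l)}\|\le\Lambda|x|^{\beta-l}$ for all $x$;*
- *$\int|x|^{l+1}|K(x)|\,dx<\infty$, and $\int x^jK(x)\,dx=0$ for $1\le j\le l$;*
- *$\mathcal H_n$ contains a bandwidth within a fixed factor of $n^{-1/(2\beta+1)}$.*

*Then $\mathbb E\|\hat s-s\|_\phi^2=O(n^{-2\beta/(2\beta+1)})$.*

The first condition holds in particular when $g$ is $\beta$-Hölder on $\mathbb R$ and supported in $[0,1]$.

## 4. The boundary term

The term $B(h)$ cannot be removed from (5), whichever $J$ and $\kappa$ are chosen. Consider Example 1 with $X$ uniform on $(0,1)$, standard Gaussian noise, $\mu=\mathbb E[Y^2]$, and

$$s(x)=\sin(\pi x),\qquad K(x)=2\cos(\pi x)\mathbf 1_{|x|\le1}+\mathbf 1_{1<|x|\le3}-\mathbf 1_{3<|x|\le9/2}.\tag{6}$$

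This kernel is even, bounded and compactly supported, and its integral is 1.

**Proposition 4.** *In model (6) we have $s_1=s$, so the right-hand side of (1) is $O(1/n)$ whenever $1\in\mathcal H_n$. Let $\kappa>0$ be arbitrary.*

1. *If $J=I$ and $\mathcal H_n=\{1,(1-n^{-1/3})^{-1}\}$, then $\liminf_n n^{2/3}\,\mathbb E\|\hat s-s\|_\phi^2>0$.*
2. *If $J=\mathbb R$ and $\mathcal H_n=\{1,h_*\}$, with $h_*$ a large enough constant, then $\liminf_n\mathbb E\|\hat s-s\|_\phi^2>0$.*

Assumptions (H1)-(H3) and (H5) hold in both cases. Bandwidths larger than 1 are used only for convenience: replacing $K$ by $K_c$ and every $h$ by $h/c$ leaves the procedure unchanged.

## 5. Proofs

### 5.1. Proof of Proposition 1

In Examples 1-3, $U$ is uniform on $I=(0,1)$, and $\mathbb E[W|X]=s(X)=g(U)$ is bounded. This gives $g\in L^2(\mathbb R)$ and the equality in (2). With (H5), it also gives $\mathbb E|W|^{2+p}<\infty$. The inequality in (2) holds because $\mathbb E[W^2|X]\le b$ with, respectively,

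$$b=\|s\|_\infty^2+\mathbb E\varepsilon^2,\qquad b=\|s\|_\infty^2\,\mathbb E\varepsilon^4,\qquad b=1.$$

In Example 2, $\mathbb E\varepsilon^4$ is finite since $0<\mathbb EW^2=\mathbb E[s^2(X)]\,\mathbb E\varepsilon^4<\infty$.

In Example 4, $\phi=(1-F_Z)(1-F_C)$. Hence, for $\psi\ge0$,

$$\mathbb E[W\psi(U)]=\int_0^\infty(\psi\circ\Phi)\,f_Z\,(1-F_C)=\int_0^\infty(\psi\circ\Phi)\,s\,\phi=\int\psi g.$$

Taking $\psi=1$ shows that the bounded function $g\ge0$ is integrable, hence square integrable. The equality in (2) follows by linearity. Since $W\in\{0,1\}$, the inequality holds with $b=\|s\|_\infty$. □

### 5.2. Proof of Proposition 2

Taking $\psi=K_h(u-\cdot)$ in (2) gives $\mathbb E\hat g_h(u)=g_h(u)$. The first bound in (3) follows from independence and $\|K_h\|^2=\|K\|^2/h$. For the second, let $\psi(u)=\int t(y)K_h(y-u)\,dy$. Young's inequality gives $\|\psi\|\le L\|t\|$, so by (2),

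$$\mathbb E\langle t,\nu_h^D\rangle^2\le\frac1n\mathbb E[W^2\psi^2(U)]\le\frac{bL^2}{n}\|t\|^2.$$

The last assertion is the bias-variance decomposition. □

### 5.3. Proof of Theorem 3

Fix $h\in\mathcal H_n$, write $k=\hat h$, and set

$$\ell=\|\hat g_h-g\|_J^2,\qquad Q=A(h)+V(h),\qquad R=\max_{h'\in\mathcal H_n}\big(2\|\nu_{h'}\|^2-V(h')\big)_+.$$

For every $h'$ we have

$$\hat g_{h,h'}-\hat g_{h'}=T_{h'}(\hat g_h-g)-\nu_{h'}.\tag{7}$$

By (4), this gives $A(h)\le2L^2\ell+R$. The definition of $k$ then yields

$$A(k)+V(k)\le Q\le2L^2\ell+R+V(h).\tag{8}$$

Now decompose the error into six terms:

$$\hat g_k-g=(\hat g_k-\hat g_{h,k})+(\hat g_{k,h}-\hat g_h)+T_k\nu_h-T_h\nu_k+(T_kg_h-T_hg_k)+(\hat g_h-g).$$

We bound their squared norms on $I$.

- The first two add up to at most $A(h)+V(k)+A(k)+V(h)\le2Q$.
- The next two add up to at most $L^2(\|\nu_h\|^2+\|\nu_k\|^2)\le L^2(R+Q)$, because $V(h),V(k)\le Q$.
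- The fifth is at most $B(h)$. It is zero if $J=\mathbb R$, since convolutions commute.
- The sixth is at most $\ell$.

Using (8) and $L\ge1$, we obtain

$$\begin{aligned}\|\hat s-s\|_\phi^2&\le6\big(3L^2Q+L^2R+B(h)+\ell\big)\\&\le42L^4\ell+18L^2V(h)+6B(h)+24L^2R.\end{aligned}$$

Proposition 2 gives $\mathbb E\ell\le\|s-s_h\|_\phi^2+B(h)+v_h$. Also $2\kappa v_{h'}\le V(h')\le2\kappa L^2v_{h'}$ for all $h'$. Therefore

$$\mathbb E\|\hat s-s\|_\phi^2\le78\kappa L^4\big\{\|s-s_h\|_\phi^2+B(h)+v_h\big\}+48L^2\sum_{h'\in\mathcal H_n}\mathbb E\big(\|\nu_{h'}\|^2-\kappa v_{h'}\big)_+.$$

Minimizing over $h$ and applying the next lemma proves (5). □

**Lemma 5.** *Under the assumptions of Theorem 3,*

$$\sum_{h\in\mathcal H_n}\mathbb E\big(\|\nu_h\|^2-\kappa v_h\big)_+\le\frac cn,$$

*where $c$ depends only on the quantities listed for $c_2$.*

### 5.4. Proof of Lemma 5

We use the following bound, which is proved in Section 5.5.

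**Lemma 6.** *Let $S=\xi_1+\dots+\xi_n$ be a sum of i.i.d. centered vectors in a separable real Hilbert space. Let $H,r,x>0$ satisfy*

$$\mathbb E\|S\|^2\le H^2,\qquad\sup_{\|t\|\le1}\mathbb E\langle t,S\rangle^2\le\frac{r^2}{x},\qquad\|\xi_1\|\le\frac rx\ \text{ a.s.}$$

*Then*

$$\mathbb E\big(\|S\|-H-4r\big)_+^2\le e^{H^2/r^2}\,\frac{r^2}{x}\,e^{-x}.$$

Define $\rho>0$ by $(1+4\rho)^3=\kappa$, and set

$$\delta=\frac12-\frac{\alpha_0}{p}>0,\qquad\tau=\frac{\rho\sqrt\mu}{2}\,n^{\alpha_0/p}.$$

Split $\nu_h=\nu_h'+\nu_h''$, where $\nu_h'=\nu_h^{[-\tau,\tau]}$. Put $d_h=\big(\|\nu_h'\|-(1+4\rho)\sqrt{v_h}\big)_+$, so that

$$\|\nu_h\|\le(1+4\rho)\sqrt{v_h}+d_h+\|\nu_h''\|.$$

The inequality $(y+z)^2\le(1+4\rho)y^2+\big(1+\frac1{4\rho}\big)z^2$ gives

$$\big(\|\nu_h\|^2-\kappa v_h\big)_+\le\Big(2+\frac1{2\rho}\Big)\big(d_h^2+\|\nu_h''\|^2\big).\tag{9}$$

For the large responses, (3) and (H2) yield

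$$\sum_{h\in\mathcal H_n}\mathbb E\|\nu_h''\|^2\le\frac{\|K\|^2\,\mathbb E|W|^{2+p}}{n\tau^p}\sum_{h\in\mathcal H_n}\frac1h\le\Big(\frac2{\rho\sqrt\mu}\Big)^p\,\frac{k_0\|K\|^2\,\mathbb E|W|^{2+p}}{n}.$$

For the others, apply Lemma 6 to $S=\nu_h'$ with

$$H=\sqrt{v_h},\qquad r=\rho H,\qquad x=\min\Big(\frac{nr^2}{bL^2},\,n^\delta\Big).$$

Its first two conditions follow from (3). The third holds because each summand of $\nu_h'$ has norm at most $2\tau\|K\|/(n\sqrt h)=rn^{-\delta}$.

Note that $nr^2/(bL^2)=\kappa_0/h$, where $\kappa_0=\rho^2\mu\|K\|^2/(bL^2)$. Adding the bounds for the two possible values of $x$, we get

$$\mathbb E\,d_h^2\le\frac{bL^2e^{1/\rho^2}}{n}\Big(e^{-\kappa_0/h}+\frac{\kappa_0}{h}e^{-n^\delta}\Big).$$

By (H2) and (H3), the sum of the brackets over $\mathcal H_n$ is at most $C_0(\kappa_0)+\kappa_0k_0n^{\alpha_0}e^{-n^\delta}$, which is bounded in $n$. We conclude by (9). □

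### 5.5. Proof of Lemma 6

By scaling, assume $r=1$. If $x<1$, the expectation is at most $H^2\le e^{H^2-1}$, which suffices. Let then $x\ge1$.

Put $m=\mathbb E\|\xi_1\|^2\le H^2/n$ and $S_k=\xi_1+\dots+\xi_k$, and define

$$M_k=1+\|S_k\|^2+(n-k)m,\qquad0\le k\le n.$$

By concavity of the square root,

$$\sqrt{M_k}-\sqrt{M_{k-1}}\le y_k:=\frac{M_k-M_{k-1}}{2\sqrt{M_{k-1}}}=\Big\langle\frac{S_{k-1}}{\sqrt{M_{k-1}}},\xi_k\Big\rangle+\frac{\|\xi_k\|^2-m}{2\sqrt{M_{k-1}}}.$$

Summing over $k$ gives $\|S\|\le\sqrt{M_n}\le1+H+\sum_ky_k$.

Let $\mathbb E_{k-1}$ denote expectation given $\xi_1,\dots,\xi_{k-1}$. Since $M_{k-1}\ge\max(1,\|S_{k-1}\|^2)$, the assumptions imply

$$\mathbb E_{k-1}y_k=0,\qquad xy_k\le1+\frac1{2x}\le\frac32,\qquad\mathbb E_{k-1}y_k^2\le\frac2{nx}+\frac12\mathbb E\|\xi_1\|^4\le\frac2{nx}+\frac{H^2}{2nx^2}.$$

We have $e^z\le1+z+z^2$ for $z\le3/2$, because $(e^z-1-z)/z^2$ is increasing and is less than 1 at $3/2$. Thus $\mathbb E_{k-1}e^{xy_k}\le\exp\{(2x+H^2/2)/n\}$, and successive conditioning gives

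$$\mathbb E\,e^{x\|S\|}\le e^{x(H+3)+H^2/2}.$$

Finally, $z_+^2\le x^{-2}e^{xz}$ for every real $z$, so

$$\mathbb E(\|S\|-H-4)_+^2\le x^{-2}e^{H^2/2-x}\le x^{-1}e^{H^2-x}.\qquad\square$$

### 5.6. Proof of Corollaries 1 and 2

Let $J=I$. Since $\mathbb E\hat g_{h,h'}=T_{h'}g_h$, symmetry in expectation means that $B=0$, and (5) becomes (1). For the two instances, write

$$T_{h'}g_h-T_hg_{h'}=K_h\star(g_{h'}\mathbf 1_{\mathbb R\setminus I})-K_{h'}\star(g_h\mathbf 1_{\mathbb R\setminus I}).$$

This is zero if every $g_h$ vanishes outside $I$. If $K$ vanishes on $(-\infty,0)$, then $g_h$ and $g_{h'}$ vanish to the left of $I$, so both convolutions are supported to the right of $I$. The other half-line is treated in the same way. This proves Corollary 1.

Under the assumptions of Corollary 2, Taylor's formula with integral remainder and Minkowski's inequality give the standard bound

$$\|g-g_h\|\le\frac{\Lambda h^\beta}{l!}\int|z|^\beta|K(z)|\,dz.$$

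Inserting a bandwidth of order $n^{-1/(2\beta+1)}$ in (5) gives the rate. □

### 5.7. Proof of Proposition 4

Here $I=(0,1)$ and $\Phi$ is the identity. For $h=1/a\ge1$ and $u,v\in I$,

$$K_h(u-v)=2a\cos\big(\pi a(u-v)\big).\tag{10}$$

For $a=1$, this is the kernel of the orthogonal projection $P$ of $L^2(I)$ onto the span of $\sin(\pi\,\cdot)$ and $\cos(\pi\,\cdot)$. Hence $g_1=g$ and $P\nu_1=\nu_1$ on $I$.

#### 5.7.1. The case $J=I$

We work in $L^2(I)$. Let $\eta=n^{-1/3}$ and $h=1/(1-\eta)$, for $n\ge2$. Expanding (10) at $a=1$ gives $T_h=P-\eta P'+O(\eta^2)$ in operator norm, where $P'$ has kernel

$$2\cos\pi(u-v)-2\pi(u-v)\sin\pi(u-v).$$

Put $y=u-\frac12$, so that $g(u)=\cos\pi y$. Using $\int_{-1/2}^{1/2}y\sin\pi y\cos\pi y\,dy=1/(4\pi)$, we find

$$P'g(u)=\tfrac12\cos\pi y-\pi y\sin\pi y.$$

This nonzero function is orthogonal to $\cos\pi y$ by the same integral, and to $\sin\pi y$ by parity. Thus $PP'g=0$. Since $g_h-g=-\eta P'g+O(\eta^2)$, there is $c>0$ such that, for large $n$ and for both $h'\in\{1,h\}$,

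$$\|g_h-g\|_I\ge c\eta,\qquad\|T_{h'}(g_h-g)\|_I=O(\eta^2).$$

The kernels (10) for $1$ and $h$ differ uniformly by $O(\eta)$, so $\mathbb E\|\nu_h-\nu_1\|_I^2=O(\eta^2/n)$. By (7) and $P\nu_1=\nu_1$,

$$\hat g_{h,h'}-\hat g_{h'}=T_{h'}(g_h-g)+(T_{h'}-P)\nu_h+P(\nu_h-\nu_1)+(\nu_1-\nu_{h'}).$$

The mean squared norm of this function is $O(\eta^4+\eta^2/n)=o(1/n)$, whereas $nV(h')$ stays bounded away from zero. By Markov's inequality, $A(h)=0$ with probability tending to 1. On that event $\hat h=h$, because $V(h)<V(1)$.

Since $\mathbb E\|\nu_h\|^2=O(1/n)=o(\eta^2)$, we conclude that $\|\hat s-s\|_\phi\ge c\eta/2$ with probability tending to 1. □

#### 5.7.2. The case $J=\mathbb R$

The collection is fixed. By (3) and (7), $A(h)+V(h)$ converges in probability to

$$a(h)=\max_{h'\in\{1,h_*\}}\|K_{h'}\star(g_h-g)\|_I^2.$$

By (6), $g_1=2/\pi$ on $[-2,-1]\cup[2,3]$. Since $K$ is even and $g_1=g$ on $I$,

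$$\langle K\star(g_1-g),g\rangle=\langle g_1-g,g_1\rangle=\|g_1\|_{\mathbb R\setminus I}^2\ge8/\pi^2.$$

As $\|g\|^2=1/2$, the Cauchy-Schwarz inequality gives $a(1)\ge128/\pi^4>1$, whatever $h_*$ is.

When $h_*\to\infty$, we have $\|g_{h_*}\|\le\|K_{h_*}\|\,\|g\|_{L^1(\mathbb R)}\to0$. Hence $a(h_*)\to1/2$ and $\|g_{h_*}-g\|_I^2\to1/2$. Fix $h_*$ such that both quantities lie in $(1/4,1)$. Then, with probability tending to 1, $\hat h=h_*$ and $\|\hat s-s\|_\phi^2>1/4$. □
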